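# EXACT CONVERGENCE OF LINEAR ITERATIONS UNDER RANDOM ROUNDING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper is concerned with a question suggested by the last paragraph of Schmetterer's survey of stochastic approximation [1]. There a real number $t$ is rounded at random to one of the two adjacent integers in such a way that the expectation is $t$. The rule, which goes back to Forsythe [2], may be written

$$r(t)=[t+u], \tag{1}$$

where $[\,\cdot\,]$ is the integer part and $u$ is uniform on $[0,1)$. As an application of the Robbins-Monro process, Schmetterer notes that an iteration for a linear equation converges with probability 1 when this rule is used (see also Fabian [3]). In that argument the rounding error is an error of observation, damped by gains which tend to 0. The iterates themselves then need more and more digits.

Suppose instead that *the iterates are rounded*, so that they stay on a fixed lattice and nothing is damped. If the solution is a lattice point, is it reached exactly? It is easy to see that a stable iteration stays bounded and that its expectation converges. But it might wander forever among lattice points which surround the solution, and this does happen. The iteration $x\to Ax$ with

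$$A=\begin{pmatrix}1&2\\-1/2&-1\end{pmatrix} \tag{2}$$

reaches 0 in two steps, since $A^2=0$. The rounded iteration $x\to r(Ax)$ preserves the parity of the first coordinate, and from $(1,0)$ it never reaches 0.

We shall prove that three classical procedures are free from this defect:

- Seidel's method, with any relaxation factor in $(0,2)$, for every symmetric positive definite matrix (theorem 1);
- every stable scalar linear recursion, of any order and with any real coefficients (theorem 2);
- the process $x_{n+1}=x_n+a_n(\alpha-Mx_n)$, for every matrix $M$ whose eigenvalues have positive real parts, if the gains are small enough and have a divergent sum (theorem 3).

In each case a solution on the lattice is reached in finitely many steps with probability 1. Wherever the solution lies, two computations which use the same random numbers eventually coincide. Among all stable matrices of order $d\ge2$, the exceptions such as (2) have codimension exactly $d$ (theorem 4).

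One case is elementary. If the iteration contracts a norm which is monotone in the absolute values of the coordinates, then rounding toward the solution at every step has positive probability and succeeds. This covers gradient descent with a stable step on a positive definite quadratic function. Rounded gradient descent on a fixed lattice has been studied by Xia, Massei, and Hochstenbach [4], and for quadratic functions, including hitting times, in [5]. Nothing new is claimed here for that case. The natural norms of our three procedures are in general not monotone, and we argue instead with a dual process in the frequency variable. Other related work is mentioned with the theorems. For the general literature see [6].

The following conventions hold throughout. The lattice is $\mathbb Z^d$, all starting points belong to it, and there is no overflow. The argument of $r$ is computed exactly. Vectors are rounded coordinate by coordinate, and every rounding uses a new independent $u$. We write $e(t)=\exp(2\pi it)$, and $e_1,\dots,e_d$ for the unit vectors. A subspace is *rational* if it is spanned by integer vectors. $C_1,C_2,\dots$ are positive constants.

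## 2. A dual process

Let matrices $A_1,\dots,A_k$ and vectors $b_1,\dots,b_k$ be given. A *cycle* consists of the steps

$$x\to r(A_jx+b_j),\qquad j=1,\dots,k, \tag{3}$$

and $x_n$ is the state after $n$ cycles. Put $T=A_k\cdots A_1$. The process with all $b_j=0$ is called *homogeneous* and is denoted by $z_n$. We say that a process *merges* if any two runs which use the same variables $u$ agree from some $n$ on with probability 1.

**LEMMA 1.** *The difference of two such runs is distributed as the homogeneous process. Hence the process merges if and only if $z_n$ reaches 0 with probability 1 from every starting point.*

Indeed, $[s+u]-[t+u]=[s-t+u']$, where $u'$ is the fractional part of $t+u$. Given the past, the variables $u'$ of one step are independent and uniform. The argument, which is that of Wilson's multishift coupling [7], also applies when the matrices depend on $n$.

If a merging process has a lattice point $\vartheta$ which is fixed by each unrounded step, comparison with the constant run shows that $x_n=\vartheta$ eventually. If $T$ has spectral radius less than 1, only finitely many states are accessible from a given start, since the errors are bounded. The time of merging then has a geometric tail, and the law of $x_n$ tends to a limit which does not depend on the start.

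Define

$$w(\eta)=\prod_{i=1}^d\Big(\frac{\sin\pi\eta_i}{\pi\eta_i}\Big)^2,\qquad \eta\in\mathbb R^d,$$

where a factor is 1 if $\eta_i=0$. Call $\eta$ *admissible* if $w(\eta)>0$, that is, if no coordinate of $\eta$ is an integer different from 0.

**LEMMA 2.** *For all $\xi,t\in\mathbb R^d$,*

$$E\,e(\xi\cdot r(t))=\sum_{\eta\in\xi+\mathbb Z^d}w(\eta)\,e(\eta\cdot t),\qquad \sum_{\eta\in\xi+\mathbb Z^d}w(\eta)=1. \tag{4}$$

It suffices to take $d=1$. With $\Lambda(s)=\max(0,1-|s|)$ we have

$$E\,e(\xi(r(t)-t))=\sum_n\Lambda(t-n)\,e(-\xi(t-n)).$$

This is a continuous function of period 1. Its $j$th Fourier coefficient is $\int\Lambda(s)e(-(\xi+j)s)\,ds=w(\xi+j)$. These coefficients are summable, which gives the first formula. The second is the case $t=0$.

Such formulas are familiar in the theory of dither [8]. We read (4) as the transition law of a Markov chain. Starting from $\xi$, do the following for $j=k,\dots,1$: replace the current vector by an admissible vector congruent to it modulo $\mathbb Z^d$, and multiply by the transpose $A_j^{\mathsf T}$. Any vector congruent to a possible result is called a *successor* of $\xi$.

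The next lemma involves a subspace $N$, which will be $\{0\}$ except for singular systems. Put

$$G=\{\xi:\ \xi\cdot l\in\mathbb Z\text{ for all }l\in N\cap\mathbb Z^d\}.$$

For rational $N$ we have $G=N^\perp+\mathbb Z^d$.

**LEMMA 3.** *Let $N$ be a rational subspace on which every $A_j$ is the identity. Suppose that the map induced by $T$ on $\mathbb R^d/N$ has spectral radius less than 1, and that from some start $z_n$ fails with positive probability to reach $N$. Then there is a probability $\mu$ on a finite subset of $\mathbb Z^d\setminus N$, stationary modulo $N$, with the following property. The set $\Sigma$ of points at which*

$$\varphi(\xi)=\sum_z\mu(z)\cos 2\pi\xi\cdot z \tag{5}$$

*attains its minimum over $G$ is nonempty, closed, and invariant under $\mathbb Z^d$. It contains all successors of its points, and it does not contain 0.*

To prove this, note that $r(A_j(z+l))=r(A_jz)+l$ for $l\in N\cap\mathbb Z^d$. Hence $z_n$ modulo $N$ is a Markov chain. It is bounded and lies in a discrete set, so it has finitely many accessible states. By assumption it has a closed class which does not contain 0. Let $\mu$ be the stationary law of this class, carried by one representative of each state.

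Successors of points of $G$ lie in $G$, because $A_j^{\mathsf T}\eta\cdot l=\eta\cdot l$ for $l\in N$. Apply (4) to the $k$ steps of a cycle and use stationarity. For $\xi\in G$ this shows that $\varphi(\xi)$ is an average, with positive weights, of the values of $\varphi$ at the successors of $\xi$. Therefore successors of minimum points are minimum points. The minimum exists since $G/\mathbb Z^d$ is compact. Finally, $\varphi(0)=1$ is the maximum, and $\varphi$ is not constant on $N^\perp$, so that $0\notin\Sigma$.

This use of invariant sets is borrowed from the theory of wavelets and self-affine tiles (Conze and Raugi [9], Lagarias and Wang [10]).

## 3. Convergence theorems

3.1. *Seidel's method.* Let $Q=(q_{ij})$ be a real symmetric matrix with positive diagonal, and let $0<\omega<2$. A cycle of the rounded Seidel process for $Qx=\alpha$ replaces the $i$th coordinate of $x$ by

$$r\big(x_i+\omega(\alpha-Qx)_i/q_{ii}\big) \tag{6}$$

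for $i=1,\dots,d$ in turn. For nonsingular $Q$, the theorem of Reich [11] and Ostrowski [12] says that the unrounded method converges from every start if and only if $Q$ is positive definite. Rounding imposes no further condition on $Q$.

**THEOREM 1.** *Suppose that the kernel of $Q$ is rational, as it is when $Q$ is nonsingular or has rational entries, and that $Qx=\alpha$ has a solution in $\mathbb Z^d$. Then the following are equivalent.*

(a) *From every start, with probability 1, the process* (6) *is eventually constant and equal to an integer solution.*

(b) *$Q$ is positive semidefinite.*

*Moreover, if $Q$ is positive definite, the process merges for every $\alpha\in\mathbb R^d$.*

After subtracting an integer solution, or by lemma 1, we may take $\alpha=0$. Let $N=\ker Q$, $q_i=Qe_i$, and $A_i=I-\omega e_iq_i^{\mathsf T}/q_{ii}$. The unrounded $i$th step diminishes $z\cdot Qz$ by $\omega(2-\omega)(Qz)_i^2/q_{ii}$. The decrease in a whole cycle is thus a nonnegative quadratic form which vanishes exactly on $N$. Hence

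$$Tz\cdot QTz\le z\cdot Qz-C_1|Qz|^2\le z\cdot Qz-C_2|z\cdot Qz|. \tag{7}$$

Assume (b). By (7), $T$ is a contraction of $\mathbb R^d/N$ in the norm $(z\cdot Qz)^{1/2}$. Integer points of $N$ are fixed by the process, so if (a) fails we have a set $\Sigma$ as in lemma 3. Choose $\xi\in\Sigma$ in $N^\perp$, say $\xi=Qy$. For $i=d,\dots,1$, and then again cyclically, perform the step

$$\xi\to\xi-\omega t\,q_i/q_{ii},\qquad t=\begin{cases}\xi_i,&\xi_i\notin\mathbb Z,\\0,&\xi_i\in\mathbb Z.\end{cases} \tag{8}$$

If $\eta$ is obtained from $\xi$ by replacing its integer coordinates by 0, then $\eta$ is admissible and $A_i^{\mathsf T}\eta$ is congruent to the result of (8). So $\xi$ belongs to $\Sigma$ after each cycle.

The step (8) replaces $y$ by $y-\omega te_i/q_{ii}$. Since $t\xi_i=t^2$, it diminishes the nonnegative number $y\cdot Qy$ by $\omega(2-\omega)t^2/q_{ii}$. The successive values of $t$ therefore tend to 0, and so does the total movement of $\xi$ within a cycle. But when coordinate $i$ is treated, its distance from $\mathbb Z$ is at most $|t|$. Thus the distance of $\xi$ from $\mathbb Z^d$ tends to 0. As $\Sigma$ is closed and periodic, $0\in\Sigma$, a contradiction. This proves (a) and the statement on merging.

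If (b) fails, take $z$ with $z\cdot Qz<0$. By (7), $T^nz$ grows exponentially, so $T$ has a left eigenvector $v$ with eigenvalue $|\lambda|>1$. Then $|v\cdot z_{n+1}|\ge|\lambda||v\cdot z_n|-C_3$, and the process diverges whenever $|v\cdot z_0|$ is large. This completes the proof.

3.2. *Recursions of higher order.* Consider the integer sequence

$$x_n=r(b-p_1x_{n-1}-\dots-p_mx_{n-m}), \tag{9}$$

and put $p(X)=1+p_1X+\dots+p_mX^m$. In signal processing this is a recursive filter in direct form, and a persistent oscillation with $b=0$ is called a limit cycle. The suppression of limit cycles by random dither was treated for $m=2$ by Liu [13]. When $p$ is rational and irreducible, the next theorem is close to the tiling theorems of Lagarias and Wang [10] and of Steiner and Thuswaldner [14], and I regard that case as essentially known. We shall need no arithmetic assumption.

**THEOREM 2.** *Let $p$ have real coefficients and no zero in $|X|\le1$. Then* (9) *merges for every real $b$. If $b/p(1)$ is an integer, then for all integer initial values $x_n=b/p(1)$ from some $n$ on, with probability 1.*

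The proof uses the following theorem of Evertse [15]. *For nonzero complex $c_1,\dots,c_n$, the equation $c_1\zeta_1+\dots+c_n\zeta_n=1$ has at most $(n+1)^{3(n+1)^2}$ solutions in roots of unity for which no nonempty subsum vanishes.*

We may assume $b=0$, $m\ge1$, and $p_m\ne0$. We may also assume that

$$p\text{ is not a polynomial in }X^q\text{ for any }q>1, \tag{10}$$

since otherwise (9) splits into $q$ independent stable recursions of lower order.

Write (9) as $z\to r(Az)$, where $z=(x_{n-1},\dots,x_{n-m})$. Identify $\xi\in\mathbb R^m$ with the polynomial $\xi_1+\xi_2X+\dots+\xi_mX^{m-1}$, and hence $\mathbb R^m$ with $\mathbb R[X]/(p)$. Then $B=A^{\mathsf T}$ is given by

$$B\xi=\big(\xi-\xi(0)p\big)/X .$$

It is multiplication by $X^{-1}$ modulo $p$, and $B^n\to0$. For $n\in\mathbb Z$ put $\ell_n(v)=(B^nv)(0)$. Then

$$\sum_{n\ge0}\ell_n(v)X^n=v/p,\qquad \ell_n(X^jv)=\ell_{n-j}(v), \tag{11}$$

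where in the first formula $v$ is the representative of degree less than $m$.

Suppose that the theorem is false, and take $\Sigma$ from lemma 3 with $N=\{0\}$. Since $B$ maps integer vectors with constant term 0 to integer vectors,

$$\xi\in\Sigma\ \text{ and }\ \xi(0)\notin\mathbb Z\setminus\{0\}\quad\text{imply}\quad B\xi\in\Sigma. \tag{12}$$

We derive a contradiction in six steps.

(a) *Flats.* An affine subspace contained in $\Sigma$ and of the largest possible dimension, which may be 0, will be called a *flat*. Write

$$\varphi(\xi)-\min\varphi=\sum_{z\in S}c_z\,e(\xi\cdot z),$$

with $S$ finite and all $c_z\ne0$. If $\xi+V$ is a flat, divide $S$ into classes modulo $V^\perp$. By the independence of characters, the sum over each class vanishes at $\xi$. Divide the classes further into minimal blocks with vanishing sum. Let $V'$ be the orthogonal complement of all differences $z-z'$ within blocks. Then $V'\supset V$ and $\xi+V'\subset\Sigma$, so $V'=V$. Thus the directions of flats are rational and finite in number.

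We claim that there is an integer $K$ such that, for any $\xi_0$ and $V$,

$$\text{at most }K\text{ flats }\xi_0+\rho+V\text{ with }\rho\in\mathbb Q^m\text{ are distinct modulo }\mathbb Z^m. \tag{13}$$

There are finitely many partitions of $S$ into blocks, so fix one. Divide the equation of each block by one of its terms. Evertse's theorem bounds the number of possible values of the roots of unity $e(\rho\cdot(z-z'))$, independently of $\xi_0$. The differences $z-z'$ generate a subgroup of finite index in $V^\perp\cap\mathbb Z^m$. Hence there are boundedly many possibilities for the character $l\to e(\rho\cdot l)$ of $V^\perp\cap\mathbb Z^m$. This character determines $\rho$ modulo $V+\mathbb Z^m$, and (13) follows.

(b) *Chains.* Call a flat $W$ *free* unless $\xi(0)$ is a constant integer on $W$. Regard an integer $k$ as a constant polynomial. If $W$ is free, the points with $\xi(0)\notin\mathbb Z$ are dense in $W$, and by (12) $B(W+k)$ is a flat for every $k$. If $W$ is not free, $B(W+k)$ is a flat for the one $k$ which makes $\xi(0)=0$ on $W+k$. A *chain* is a sequence $W_{n+1}=B(W_n+k_n)$ formed by these rules.

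Fix a flat $W_0$, with direction $V$. The *principal chain* is the one which takes $k_n=0$ whenever $W_n$ is free. Let $F$ be the set of times at which it is free. In every chain from $W_0$ the $n$th direction is $V_n=B^nV$. By (a), $B^LV=V$ for some $L\ge1$. Hence

$$D=\{n\in\mathbb Z:\ \ell_n\text{ does not vanish identically on }V\}$$

is periodic. Let $q$ be its least period. The nonnegative elements of $D$ belong to $F$.

If $D=\mathbb Z$, the principal chain is $B^nW_0$, and $0\in\Sigma$ because $B^n\to0$. A step from a flat which is not free sends $\xi$ to $(\xi-\xi(0))/X$, so $m$ consecutive such steps also give $0\in\Sigma$. Therefore $D\ne\mathbb Z$ and $F$ is infinite. We shall have a contradiction once we show that

$$\text{all large elements of }F\text{ belong to }D, \tag{14}$$

and that $q=1$.

(c) *Integer polynomials in $V$.* If some flat $W$ of direction $V_n$ is free, then

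$$B1=(1-p)/X\in V_{n+1}+\mathbb Q^m. \tag{15}$$

Otherwise the multiples of $B1$ would form an infinite subgroup of the torus $\mathbb R^m/(V_{n+1}+\mathbb Z^m)$, whose closure has positive dimension. Since $BW+kB1\subset\Sigma$ for all $k$, the set $\Sigma$ would contain an affine subspace of larger dimension than a flat.

It follows by induction that the $n$th members of all chains from $W_0$ differ by rational translations. Indeed, if one of these members is free, (15) gives $B\mathbb Q^m\subset V_{n+1}+\mathbb Q^m$. If none is free, the flats $W_n+k_n$ differ by rational vectors with constant term 0, and $B$ maps these to rational vectors. By (13), there are at most $K$ different $n$th members modulo $\mathbb Z^m$.

For $t\in F$, choose a chain which follows the principal chain up to time $t$ and then takes $k_t=1$. Among any $K+1$ such chains, two agree modulo $\mathbb Z^m$ at a time $n$ later than all their times of departure. Let these two belong to $t<t'$. Their sequences $k_j$ first differ at $j=t$, and the difference there is 1. Since

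$$X^nW_n=W_0+\sum_{j<n}k_jX^j\pmod p,$$

the space $V$ contains the residue class of a polynomial

$$f_t=X^t+\text{higher terms},\qquad f_t\in\mathbb Z[X]. \tag{16}$$

Such an $f_t$ therefore exists for all but at most $K$ elements $t$ of $F$.

(d) *A count of dimensions.* Let $|\cdot|_*$ be a non-Archimedean absolute value on $\mathbb C$. Let $g=\sum g_jX^j$ be the monic factor of $p$ formed from all zeros $\gamma$ with $|\gamma|_*<1$, with their multiplicities. We prove that *if $g$ has degree $h\ge1$, then* (14) *holds and $g$ is a polynomial in $X^q$.*

Consider the decomposition $\mathbb C[X]/(p)\cong\mathbb C[X]/(g)\oplus\mathbb C[X]/(p/g)$. Multiplication by $X^L$ has disjoint spectra on the two summands, so the projection on the first is a polynomial in $X^L$. It therefore maps the complexification of $V$ into itself. Let $V^*$ be the image.

For $v\in V^*$ the sequence $\ell_n(v)$ vanishes outside $D$. Since $gv=0$, (11) gives

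$$\sum_{j=0}^h g_j\,\ell_{n-j}(v)=0,\qquad n\in\mathbb Z. \tag{17}$$

Here $g_0g_h\ne0$. So for any set $J=\{s,\dots,s+h-1\}$ the map

$$v\to(\ell_n(v))_{n\in J\cap D} \tag{18}$$

is injective on $V^*$.

On the other hand, $g$ has coefficients in the valuation ring and reduces to $X^h$ over the residue field. Let $s$ be large. For $t\in J\cap F$, the remainder of $X^{-s}f_t$ on division by $g$ has coefficients in the valuation ring, and its reduction has lowest term $X^{t-s}$. These remainders are therefore linearly independent. As $X$ is invertible modulo $g$, the $f_t$ are independent modulo $g$. Thus

$$|J\cap F|\le\dim V^*\le|J\cap D|\le|J\cap F|.$$

This proves (14), and shows that (18) is bijective for large $s$.

Now let $n\in D$ be large, and let $g_j\ne0$ with $1\le j\le h$. Take $J=\{n+j-h,\dots,n+j-1\}$. Choose $v\in V^*$ such that $\ell_n(v)=1$ and the other values on $J$ are 0. By (17), $\ell_{n+j}(v)=-g_j/g_0\ne0$. By periodicity $D+j\subset D$, hence $D+j=D$, and $q$ divides $j$.

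(e) *The irrational part of $p$.* Write

$$p=p^{(0)}+\theta_1p^{(1)}+\dots+\theta_\nu p^{(\nu)},\qquad\nu\ge0,$$

where $1,\theta_1,\dots,\theta_\nu$ are linearly independent over $\mathbb Q$ and the $p^{(i)}$ are nonzero rational polynomials. Then $p^{(i)}(0)=0$ for $i\ge1$.

Let $n\in F$ and $i\ge1$. Applying to (15) the rational linear forms which vanish on $V_{n+1}$, we find $p^{(i)}/X\in V_{n+1}$. By (11), if $X^j$ occurs in the power series of $p^{(i)}/p$, then $n+j\in D$. So $F+j\subset D$. It follows that $D+j=D$, that $q$ divides $j$, and that $F\subset D$.

Thus (14) holds if $\nu\ge1$. In all cases $p^{(0)}/p=1-\sum\theta_ip^{(i)}/p$ is a function of $X^q$.

(f) *Conclusion.* Suppose that all conjugates of an algebraic number $\gamma$ have modulus greater than 1. Then $1/\gamma$ is not an algebraic integer, since its norm is nonzero and of modulus less than 1. Hence $|\gamma|_*<1$ for some non-Archimedean absolute value, which can be extended to $\mathbb C$. If $\nu=0$ this applies to any zero of $p$, and (d) gives (14). So (14) always holds.

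Let $Y$ be the set of $\gamma\ne0$ such that the order of vanishing of $p$ is not the same at all the points $\zeta\gamma$ with $\zeta^q=1$. Its elements have modulus greater than 1. By (e), the rational polynomial $p^{(0)}$ defines the same set. So $Y$ consists of algebraic numbers and contains their conjugates.

If $\gamma\in Y$, choose an absolute value with $|\gamma|_*<1$. The corresponding $g$ vanishes to the same order as $p$ at every $\zeta\gamma$. It is therefore not constant and not a polynomial in $X^q$, contrary to (d). Hence $Y$ is empty and $p$ is a polynomial in $X^q$. By (10), $q=1$. This is the contradiction announced in (b), and theorem 2 is proved.

3.3. *Small gains.* We now round the iterates of the classical process from which the Robbins-Monro method was derived:

$$x_{n+1}=r\big(x_n+a_n(\alpha-Mx_n)\big). \tag{19}$$

**THEOREM 3.** *Let $M$ be a real matrix whose eigenvalues have positive real parts. There is an $a^*>0$, depending only on $M$, such that* (19) *merges for every $\alpha$ and every sequence of positive numbers with $\limsup a_n<a^*$ and $\sum a_n=\infty$. If in addition $\vartheta=M^{-1}\alpha\in\mathbb Z^d$, then $x_n=\vartheta$ from some $n$ on, with probability 1.*

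Neither symmetry of $M$ nor convergence of $\sum a_n^2$ is required. It is not enough, however, that the unrounded process converge, as is shown by $a_n=1$ and $M=I-A$ with $A$ from (2).

Let $H$ be the positive definite solution of $M^{\mathsf T}H+HM=I$, and put $U(z)=z\cdot Hz$. Let $m_i$ be the $i$th row of $M$, and write $t_i=m_i\cdot z$ and $\sigma(z)=\sum|t_i|$. The proof rests on the following lemma.

**LEMMA 4.** *From every point of $\mathbb Z^d$ one can reach 0 by moves $z\to z-(\operatorname{sgn}t_i)e_i$ with $t_i\ne0$.*

Suppose that 0 cannot be reached from some point. From that point run the Markov chain which makes the $i$th move with probability $|t_i|/\sigma(z)$. The expected increment of $U$ is

$$\Big(-|z|^2+\sum h_{ii}|t_i|\Big)\Big/\sigma(z)\le C_4-C_5|z|.$$

Hence the time averages of $E|z|$ are bounded, and the averaged laws have a stationary limit point with finite first moment. Divide it by $\sigma(z)$ and normalize. We obtain a probability $\mu$ on $\mathbb Z^d\setminus\{0\}$, with finite second moment, such that for bounded $f$

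$$\sum_z\mu(z)\sum_i|t_i|\,\{f(z-(\operatorname{sgn}t_i)e_i)-f(z)\}=0 .$$

Define $\varphi$ by (5) and let $\Sigma$ be its set of minimum points. Again $0\notin\Sigma$. The choice $f(z)=\cos2\pi\xi\cdot z$ gives

$$\sum_i(1-\cos2\pi\xi_i)\sum_z\mu(z)|t_i|\cos2\pi\xi\cdot z=\sum_i\sin2\pi\xi_i\sum_z\mu(z)t_i\sin2\pi\xi\cdot z .$$

For $\xi\in\Sigma$ the right side vanishes, because the gradient of $\varphi$ does. Using $\pi^2|t|=\int_0^\infty(1-\cos2\pi st)s^{-2}ds$ we get

$$\sum_i(1-\cos2\pi\xi_i)\int_0^\infty\frac{\varphi(\xi+sm_i)+\varphi(\xi-sm_i)-2\varphi(\xi)}{s^2}\,ds=0. \tag{20}$$

The integrands are nonnegative. So if $\xi\in\Sigma$ and $\xi_i\notin\mathbb Z$, the whole line $\xi+\mathbb Rm_i$ lies in $\Sigma$.

Choose $\xi\in\Sigma$ with as many noninteger coordinates as possible, and let $J$ be the set of their indices. By periodicity we may take $\xi$ in the cube $(0,1)^J$, the other coordinates being 0. For $i\in J$ the row $m_i$ lies in $\mathbb R^J$, since otherwise a small displacement along $m_i$ would enlarge $J$. These rows are independent, so they span $\mathbb R^J$. Successive small displacements along them show that the intersection of $\Sigma$ with the cube is open in the cube. It is also closed in the cube and nonempty. Hence $\Sigma$ contains the cube and its vertex 0. This contradiction proves the lemma.

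To prove theorem 3 it suffices, by lemma 1, to treat $\alpha=0$. For an integer $k$ the variance of $r(k+t)$ is at most $|t|$. Therefore

$$E\{U(z_{n+1})\mid z_n\}-U(z_n)\le-a_n|z_n|^2+C_6a_n^2|z_n|^2+C_7a_n|z_n|.$$

This is at most $-a_n$ if $a_n\le1/(2C_6)$ and $|z_n|>C_8$. Since $\sum a_n=\infty$, the supermartingale convergence theorem shows that the ball $|z|\le C_8$ is visited infinitely often with probability 1.

For each lattice point of the ball fix a path to 0 by lemma 4. Choose $a^*\le1/(2C_6)$ so that $a^*\sigma(z)\le1/2$ on all these paths. Let $z\ne0$ be a point of a path whose next move is in coordinate $i$, and let $n$ be large. The probability of leaving $z$ at time $n$ is at most $a_n\sigma(z)$. The probability of making exactly the prescribed move is at least $a_n|t_i|/2$. So $z$ is left with probability 1, and it is left by the prescribed move with probability at least $|t_i|/(2\sigma(z))$.

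At each late visit to the ball, the conditional probability of reaching 0 thus exceeds a fixed positive number. Lévy's zero-one law completes the proof.

## 4. The exceptional matrices

Call a matrix $A$ *exceptional* if its spectral radius is less than 1 and the process $x\to r(Ax)$ does not merge.

**THEOREM 4.** *Let $d\ge2$. In any compact set of $d\times d$ matrices of spectral radius less than 1, the exceptional matrices lie on finitely many affine subspaces of codimension at least $d$. There is an affine subspace of codimension $d$ in which the exceptional matrices have interior points.*

For the second statement, border (2) with zeros. Every nearby matrix with first row $(1,2,0,\dots,0)$ has spectral radius less than 1 and preserves the parity of the first coordinate.

For the first, let $A$ be exceptional, and take $\mu,\varphi,\Sigma$ from lemma 3 with $N=\{0\}$. Since $\varphi$ has mean value 0 and $\varphi(0)=1$, its minimum is negative. Let $J$ be the nonempty set of indices $i$ such that $\xi_i\notin\mathbb Z$ for some $\xi\in\Sigma$.

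Fix $i\in J$, and let $v$ be the $i$th row of $A$. Take an admissible $\eta\in\Sigma$ with $\eta_i\notin\mathbb Z$, and put $\xi=A^{\mathsf T}\eta$. All the vectors $\eta+ke_i$ with $k\in\mathbb Z$ are admissible, so $\xi+kv\in\Sigma$. Consequently $\xi_j$ and $v_j$ are integers for $j\notin J$. Averaging over $k$ gives

$$0>\min\varphi=\sum_{z:\ v\cdot z\in\mathbb Z}\mu(z)\cos2\pi\xi\cdot z .$$

So some $z$ in the support of $\mu$ has $v\cdot z\in\mathbb Z$ and $\xi\cdot z\notin\mathbb Z$. This $z$ has a nonzero coordinate in $J$. Each row with index in $J$ thus satisfies $d-|J|+1$ independent linear equations with integer coefficients and integer right sides. In all there are $|J|(d-|J|+1)\ge d$ equations.

By stationarity the support of $\mu$ lies in the ball of radius $\sqrt d\sum_{n\ge0}\|A^n\|$. This radius is bounded on the given compact set, so only finitely many systems of equations occur. The theorem is proved.

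## 5. Applications and remarks

Theorem 1 shows that an ordinary numerical method, when rounded at random, solves Diophantine equations.

**COROLLARY 1.** *Let $S$ be an integer matrix with no zero column, and suppose that $Sx=c$ is solvable in integers. Then the process* (6) *with $Q=S^{\mathsf T}S$ and $\alpha=S^{\mathsf T}c$ stops at an integer solution of $Sx=c$, from every start, with probability 1.*

Indeed, $Q$ is rational and positive semidefinite, and the two systems have the same solutions. Theorem 2 has a consequence in which probability does not appear.

**COROLLARY 2.** *Let $f\in\mathbb Z[X]$ have no zero in $|X|\le1$. Every $g\in\mathbb Z[X]$ is congruent modulo $f\,\mathbb Z[X]$ to a polynomial whose coefficients are smaller than $|f(0)|$ in absolute value.*

Put $p=f/f(0)$. Choose integers $x_0,x_1,\dots$ successively so that the coefficients of $g/f(0)+p\sum x_nX^n$ lie in $(-1,1)$. For $n>\deg g$ the permitted choices are exactly the possible outcomes of (9) with $b=0$. By theorem 2 they can be made so that $x_n=0$ eventually, and $g+f\sum x_nX^n$ is the required polynomial. For monic irreducible $f$ this is the known height reducing property, which follows from [10] (see [16]). Here $f$ need be neither monic nor irreducible.

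The merging statements of theorems 1 and 2 remain true if each term of a sum is rounded separately. Lemma 1 holds as before, and the errors remain bounded. Every outcome of a single rounding of the sum is still possible, so 0 is still accessible from every state of the finite homogeneous chain.

Finally, exact convergence need not be fast in high dimension. Let $m$ be a power of 2 and let $O$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. The matrix

$$Q=\begin{pmatrix}I&O/2\\O^{\mathsf T}/2&I\end{pmatrix}$$

has condition number 3. With $\omega=1$ and $\alpha=0$, a Seidel cycle replaces $y$ by $r(-Ov/2)$ and then $v$ by $r(-O^{\mathsf T}y/2)$, where $x=(y,v)$. For a nonzero integer vector $v$ we have $\sum_i|(Ov)_i|\ge\sqrt m\max_i|v_i|\ge\sqrt m$, and the same holds for $O^{\mathsf T}$. Since $P\{r(t)=0\}\le\exp(-|t|)$, a half cycle produces 0 from a nonzero vector with probability at most $\exp(-\sqrt m/2)$. From any start with $v\ne0$, the mean number of cycles needed is therefore at least $\tfrac12\exp(\sqrt m/2)$. I have not determined the true order of this mean in the worst case.

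## REFERENCES

[1] L. Schmetterer, "Stochastic approximation," *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, University of California Press, 1961, Vol. 1, pp. 587–609.

[2] G. E. Forsythe, "Reprint of a note on rounding-off errors," *SIAM Rev.*, Vol. 1 (1959), pp. 66–67.

[3] V. Fabian, "Zufälliges Abrunden und die Konvergenz des linearen (Seidelschen) Iterationsverfahrens," *Math. Nachr.*, Vol. 16 (1957), pp. 265–279.

[4] L. Xia, S. Massei, and M. E. Hochstenbach, "On the convergence of the gradient descent method with stochastic fixed-point rounding errors under the Polyak-Łojasiewicz inequality," arXiv:2301.09511.

[5] "On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives," arXiv:2612.06845 (2026).

[6] M. Croci, M. Fasi, N. J. Higham, T. Mary, and M. Mikaitis, "Stochastic rounding: implementation, error analysis and applications," *R. Soc. Open Sci.*, Vol. 9 (2022), 211631.

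[7] D. B. Wilson, "Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)," *Monte Carlo Methods*, Fields Institute Communications, Vol. 26, 2000.

[8] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, Vol. 12 (1964), pp. 162–165.

[9] J.-P. Conze and A. Raugi, "Fonctions harmoniques pour un opérateur de transition et applications," *Bull. Soc. Math. France*, Vol. 118 (1990), pp. 273–310.

[10] J. C. Lagarias and Y. Wang, "Integral self-affine tiles in $\mathbb R^n$. Part II: Lattice tilings," *J. Fourier Anal. Appl.*, Vol. 3 (1997), pp. 83–102.

[11] E. Reich, "On the convergence of the classical iterative method of solving linear simultaneous equations," *Ann. Math. Statist.*, Vol. 20 (1949), pp. 448–451.

[12] A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. e Appl.*, Vol. 14 (1954), pp. 140–163.

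[13] H.-M. Liu, *Suppression of Limit Cycles in Digital Filters*, M.Phil. thesis, University of Aston in Birmingham, 1982.

[14] W. Steiner and J. M. Thuswaldner, "Rational self-affine tiles," *Trans. Amer. Math. Soc.*, Vol. 367 (2015), pp. 7863–7894.

[15] J.-H. Evertse, "The number of solutions of linear equations in roots of unity," *Acta Arith.*, Vol. 89 (1999), pp. 45–51.

[16] S. Akiyama, P. Drungilas, and J. Jankauskas, "Height reducing problem on algebraic integers," *Funct. Approx. Comment. Math.*, Vol. 47 (2012), pp. 105–119.
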